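# A Tight Time–Space Tradeoff for Bayesian Network Inference by Decomposable Circuits with Negative Weights

Claude

*Autonomous unpublished manuscript*

The differential approach answers probabilistic queries by running an arithmetic circuit for the network polynomial. Conditioning lets one do this in less memory, at the price of a logarithmic factor in the exponent of the running time. We prove that decomposable circuits must pay this price in the worst case, even if they use negative or complex constants. We give an explicit family of Bayesian networks with local structure, indexed by $K$, whose polynomials can be computed in $K^{O(1)}$ steps with $O(K)$ registers. With $K^{\alpha}$ registers, for any fixed $0<\alpha<1$, the fastest decomposable circuit takes $K^{(1-\alpha+o(1))\log_2 K}$ steps. The lower bound also covers division–free circuits whose relative rounding error is bounded on all positive inputs. For the noiseless networks in the family, it covers approximation by decomposable circuits as well. The proof rests on a structure theorem for decomposable circuits with few registers, which also extends Raz's lower bound for the $N\times N$ determinant and permanent from multilinear formulas to syntactically multilinear circuits with $N^{1/10}$ registers.

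## 1. INTRODUCTION

The distribution of a Bayesian network can be written as a polynomial in evidence indicators. Darwiche [2003] showed that the value and derivatives of this polynomial answer the standard queries, and that all of them can be read off an arithmetic circuit in time and space proportional to its size. Our subject is what happens to the time when that much space is not available.

The known upper bounds come from conditioning. On a network with $n$ variables and treewidth $w$, a jointree needs $n\exp(O(w))$ time and space. Recursive conditioning brings the space down to $O(n)$ and raises the time to $n\exp(O(w\log n))$ [Darwiche 2001]. Many intermediate schemes are known [Deeds et al. 2025], and Allender et al. [2014] conjectured that the extra $\log n$ is unavoidable for the related problem of satisfiability. Two lines of work on lower bounds bear on this question.

The first concerns models without cancellation. There are superpolynomial time–space tradeoffs for pebbling automata on graphs [Edmonds et al. 1999] and for resolution [Beame et al. 2012]. There are also width hierarchies for monotone circuits and branching programs [Arvind et al. 2009; Dörfler and Rogovskyy 2026]. An arithmetic circuit, however, may contain negative constants, and these can make probabilistic circuits exponentially smaller [Loconte et al. 2024].

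The second line allows cancellation but requires *decomposability*, or syntactic multilinearity: the operands of a product must mention disjoint variables. Raz [2009] proved superpolynomial lower bounds for formulas of this kind, and Dvir et al. [2012] separated such formulas from branching programs. These bounds reach circuits with a constant number of registers, which can be converted into formulas [Jansen et al. 2013]. The conversion is too expensive when the number of registers is polynomial, and we know of no earlier superpolynomial tradeoff in that range.

We prove such a tradeoff and determine its exponent. Our networks have $m$ slices, and their local structure allows a message of $K$ numbers to pass from one slice to the next. Inference therefore takes $mK^{O(1)}$ steps with $O(K)$ registers. With $K^\alpha$ registers, for fixed $0<\alpha<1$, the optimal time of a decomposable circuit is

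$$K^{(1-\alpha+o(1))\log_2 m}$$

over a wide range of $m$ that includes $m=K$. The upper bound is attained by conditioning, without subtraction. The lower bound allows arbitrary constants, arbitrary reuse of intermediate values, and variable orders that differ from one part of the circuit to another.

Two restrictions should be kept in mind. The networks owe their tractability to local structure, and their treewidth is large. Also, $K$ is less than the fourth root of the number of variables, so the result concerns sublinear space.

Section 2 defines the model and shows that accurate floating–point evaluation forces decomposability. Section 3 introduces the networks and the algorithms. Section 4 states the lower bound, and Section 5 presents the two results behind it. Section 6 concludes. Proofs are in the appendix.

## 2. ARITHMETIC CIRCUITS AS PROGRAMS

### 2.1 Technical preliminaries

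Logarithms are to base 2. Each value $x$ of a network variable $X$ has an indicator $\lambda_{X=x}$. We fix the network parameters to their numeric values, so the *network polynomial* $f$ is the sum, over complete instantiations, of the probability of the instantiation times the product of its indicators. To evaluate at evidence $\mathbf e$, one sets the indicators that contradict $\mathbf e$ to 0 and the rest to 1. The result is $Pr(\mathbf e)$ [Darwiche 2003].

**Definition 1.** *A* program *with $S$ registers and $T$ steps is a list of $T$ instructions. Each writes into a register an indicator, a constant, or the sum or product of the contents of two registers. The last value written is the output. The* scope *of a step that loads $\lambda_{X=x}$ is $\{X\}$, the scope of a constant is empty, and the scope of an operation is the union of the scopes of its operands. The program is* decomposable *if the operands of every product have disjoint scopes. It is* monotone *if its constants are nonnegative reals.*

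A program is thus an arithmetic circuit with an evaluation order, and we also call its steps *nodes*. Constants are arbitrary complex numbers unless we say otherwise. Inputs may be reloaded at any time, and neither the inputs nor the instruction list count toward space.

### 2.2 Rounding errors

The circuits obtained from jointrees and from conditioning are decomposable. There is also a numerical reason to consider this class. Suppose that each sum or product $v$ has its result multiplied by a rounding factor $1+\delta_v$, and let $\hat f$ be the resulting output. Call a real program for $f$ *accurate* if there are $\epsilon>0$ and $C<\infty$ such that

$$|\hat f-f|\le Cf$$

for all positive values of the indicators and all $|\delta_v|\le\epsilon$. Both $\epsilon$ and $C$ may depend on the program in any way.

**Theorem 1.** *An accurate program for a network polynomial can be turned into a decomposable one without increasing its number of steps or registers.*

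The theorem is in the spirit of [Miller 1975; Demmel et al. 2006]. It concerns the worst–case error, and we do not claim it for the first–order error estimate used in [Darwiche 2003].

## 3. NETWORKS WITH SHORT MESSAGES

In our networks each hidden bit is reported by two sensors in consecutive slices. Other variables determine which two sensors these are.

Let $K=2^k$ with $k\ge5$, and let $q=K^4$. Identify the field $\mathbb F_q$ with $\{0,1\}^{4k}$. For $a\in\{0,1\}^k$ and $u\in\mathbb F_q$, let $h_a(u)$ be the inner product modulo 2 of $a$ with the first $k$ coordinates of $u$.

**Definition 2.** *Let $m\ge4$ be even and let $0\le\eta<1/2$. The network $\mathcal N(K,m,\eta)$ has $m$ slices, indexed modulo $m$. Slice $j$ has the following root variables, all independent and uniform:*

- *a* state *$Y_j\in\{0,1\}^k$;*
- *a* shuffle *$L_j$, whose values are the $q(q-1)$ affine bijections of $\mathbb F_q$;*
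- *a* hidden bit *$Z_{j,u}$ for each $u\in\mathbb F_q$.*

*It also has Boolean* sensors *$X_{j,u,0}$ and $X_{j,u,1}$ for each $u\in\mathbb F_q$. When $Y_j=a$ and $L_j=l$, the* front *sensor $X_{j,u,h_a(u)}$ reports $Z_{j,u}$, and the* back *sensor $X_{j,u,1-h_a(u)}$ reports $Z_{j-1,l(u)}$. Each report is flipped independently with probability $\eta$.*

From now on, $n=2qm$ is the number of sensors. We write $\mathbf x$ for an instantiation of the sensors, and $\mathbf s$ for an instantiation of all states and shuffles. Each $\mathbf s$ divides the sensors into $n/2$ *pairs*, where the members of a pair report the same hidden bit.

A sensor has more than $q$ parents, so a jointree is of no use here. Its conditional probability table, however, is a decision tree with $O(Kq^2)$ leaves, an instance of context–specific independence [Boutilier et al. 1996]. To exploit this, put $\mu_X(b)=(1-\eta)\lambda_{X=b}+\eta\lambda_{X=1-b}$ and define $K\times K$ matrices

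$$M_j(a',a)=\frac{\lambda_{Y_j=a}}{K}\sum_{l}\frac{\lambda_{L_j=l}}{q(q-1)}\prod_{u\in\mathbb F_q}\ \sum_{b\in\{0,1\}}\tfrac12\,\lambda_{Z_{j-1,l(u)}=b}\;\mu_{X'}(b)\,\mu_{X}(b),$$

where $X'=X_{j-1,\,l(u),\,h_{a'}(l(u))}$ and $X=X_{j,\,u,\,1-h_a(u)}$. Given $\mathbf s$, the triples formed by a hidden bit and its two sensors are independent. Hence

$$f=\sum_{a_1,\dots,a_m}\ \prod_{j=1}^m M_j(a_{j-1},a_j),\qquad a_0=a_m. \tag{1}$$

**Theorem 2.** *The polynomial of $\mathcal N(K,m,\eta)$ has a monotone decomposable program with $O(K)$ registers and $O(mK^{15})$ steps. For every integer $1\le b\le K$, it also has one with $O(b\log m)$ registers and*

$$O\!\left(mK^{15}\,\lceil K/b\rceil^{\lceil\log m\rceil}\right)$$

*steps.*

The second program is recursive conditioning in which each case restricts a state to a group of $b$ values. The use of groups is due to Barnes et al. [1998].

## 4. THE COST OF SAVING SPACE

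Our main result is that cancellation cannot substantially improve on Theorem 2. It only requires the program to be correct at evidence of the form $\mathbf s\mathbf x$.

**Theorem 3.** *Let $r\ge1$ be an integer with $144\,rk\,2^r\le m$. Consider a decomposable program over the indicators of $\mathcal N(K,m,\eta)$ with $S$ registers and $T$ steps, and let $g(\mathbf s,\mathbf x)$ be its output at evidence $\mathbf s\mathbf x$. Suppose that one of the following holds:*

(a) *$g(\mathbf s,\mathbf x)=Pr(\mathbf s,\mathbf x)$ for all $\mathbf s,\mathbf x$;*

(b) *$\eta=0$, and $g(\mathbf s,\mathbf x)\neq0$ exactly when $Pr(\mathbf s,\mathbf x)\ne0$;*

(c) *$\eta=0$, and $\sum_{\mathbf s,\mathbf x}|g(\mathbf s,\mathbf x)-Pr(\mathbf s,\mathbf x)|\le 1/2$.*

*Then*

$$T\ \ge\ \frac1{20n}\left(\frac{K}{256\,S\log K}\right)^{r}. \tag{2}$$

*In case (b) the constants may come from any field.*

Case (b) includes approximation within any finite factor. It also includes models that represent a probability as the squared modulus of a decomposable circuit.

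For large $m$ we may take $r=\lfloor\log(m/(144\,k\log m))\rfloor$. This is $(1-o(1))\log m$ when $\log m$ grows faster than $\log k$. Taking $b=\Theta(K^\alpha/\log m)$ in Theorem 2 then gives matching bounds.

**Corollary 1.** *Fix $0<\alpha<1$. Let $K\to\infty$, with $\log m=\omega(\log\log K)$ and $\log m=K^{o(1)}$. Among decomposable programs with at most $K^\alpha$ registers that compute the polynomial of $\mathcal N(K,m,\eta)$, the least number of steps is*

$$K^{(1-\alpha+o(1))\log m}.$$

*The same lower bound holds for accurate programs.*

For an example, take $m=K$, so that $n=2K^5$. With $O(K)$ registers the time is polynomial in $n$. With $K^{0.99}$ registers it is $n^{\Theta(\log n)}$. No larger type of gap is possible, since every decomposable circuit of polynomial size has an equivalent multilinear formula of size $n^{O(\log n)}$ [Raz and Yehudayoff 2008].

The bound is also informative when $K$ is fixed and $m$ grows. Time is linear in $m$ with $O(K)$ registers, while Equation 2 gives $T\ge m^{\log(K/(256kS))-1-o(1)}$.

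The exponent in Corollary 1 applies to differentiation as well. At evidence that leaves a hidden bit unobserved, the derivatives of $f$ with respect to the two indicators of that bit add up to the probability of the evidence. A decomposable program that produces these derivatives therefore satisfies case (a) after we add a constant number of steps and registers. Conversely, the derivative with respect to an indicator is obtained by fixing the indicators of one variable to constants. All these derivatives can thus be computed by $mK^{O(1)}$ runs of the program in Theorem 2.

## 5. THE STRUCTURE OF PROGRAMS WITH FEW REGISTERS

We prove Theorem 3 by writing the output of a program as a short sum of products, and then showing that the network admits no such sum. This plan comes from the study of multilinear formulas [Nisan and Wigderson 1996; Raz 2009; Shpilka and Yehudayoff 2010]. For a formula, the first part uses the fact that each node has one parent. We replace that fact by an argument about time.

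### 5.1 Sums of products

In this subsection, a program may load any function of a single Boolean variable, and that variable is the scope of the step. A function *factors over* a partition of the variables if it is a product of functions of the individual blocks.

**Theorem 4.** *Consider a decomposable program over $n$ Boolean variables and any field, with $S$ registers and $T$ steps. Let $r\ge1$ be an integer and let $\tau\ge1$, with $n\ge3\cdot2^{r-1}\tau$. Put $T'=5nT$ and $H=\lceil\log T'\rceil$. There is a list of at most*

$$T'\binom{H+r}{r}(4S)^r$$

*partitions of the variables, each into $r+1$ blocks of size at least $\tau$, such that the output is a sum with one term per entry of the list, and each term factors over its partition. The list does not depend on the constants or on the functions loaded.*

Without a bound on space, naming $r$ nodes at which to cut a circuit costs about $T^r$. The theorem reduces the cost per cut to about $S$. We choose the cuts at moments that lie on one branch of a repeated bisection of the time axis. These moments have a short joint description, and once a moment is known, a node is identified by its register. Recursive subdivisions of time were used in other models by Edmonds et al. [1999] and Beame et al. [2012]. Because our terms can cancel, we must also ensure that each one is counted exactly once and that the resulting groups factor.

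### 5.2 The rank of a product

A *coloring* $c$ assigns $+1$ or $-1$ to each of $n$ Boolean variables. It arranges the values of a function $g$ in a matrix, with rows indexed by the instantiations of the positive variables and columns by those of the negative variables. Let $\rho_c(g)$ be the rank of this matrix divided by $2^{n/2}$, and let $c(B)$ be the sum of the colors in a block $B$.

The measure $\rho_c$ is subadditive. If $g$ factors over a partition, its matrix is a Kronecker product in which block $B$ contributes rank at most $2^{(|B|-|c(B)|)/2}$. Therefore

$$\rho_c(g)\le 2^{-\frac12\sum_B|c(B)|}. \tag{3}$$

We color the sensors at random. First draw $\mathbf s$ uniformly. Then give opposite colors to the two members of each pair, using an independent fair coin for each pair. The function $Pr(\mathbf s,\cdot)$ has full rank under every such coloring, whereas products have low rank on average.

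**Theorem 5.** *Let $r\geq1$. For every fixed partition of the sensors into $r+1$ blocks of size at least $192\,qrk$,*

$$\mathbb E\;2^{-\frac12\sum_B|c(B)|}\ \le\ 2\,(16/K)^r.$$

Conditioning on $r+1$ well–spaced states writes the distribution as a sum of $K^{r+1}$ products. Theorem 5 shows that no other partitions into large blocks do much better. The idea of using random pairings that a small circuit can follow is due to Dvir et al. [2012]. Our pairings are designed so that the loss per block matches the message length $K$, which is what makes the tradeoff tight.

### 5.3 Determinants and permanents

Theorem 4 also applies outside Bayesian networks. Determinants are a natural case, as they underlie determinantal point processes [Broadrick et al. 2025].

**Theorem 6.** *Over any field, consider a program for the determinant or permanent of an $N\times N$ matrix in which the operands of every product mention disjoint sets of entries. If it has at most $N^{1/10}$ registers, then it has $N^{\Omega(\log N)}$ steps.*

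A formula with $T$ nodes can be evaluated with $O(\log T)$ registers, so this contains the theorem of Raz [2009].

## 6. CONCLUSION

We have determined the time–space exponent of decomposable circuits on a family of Bayesian networks with local structure. On this family, conditioning on groups of states is optimal, and negative or complex constants do not change the exponent.

We have not proved the same for networks of small treewidth without local structure, nor for superlinear space. We have also not treated division, or non–decomposable circuits with unbounded relative rounding error. Dropping decomposability altogether from Corollary 1 would give superpolynomial lower bounds for unrestricted arithmetic formulas.

## APPENDIX

## A. PROOFS OF THEOREMS

The proof of Theorem 3 uses Theorems 4 and 5, whose proofs do not depend on it.

### Proof of Theorem 1

Treat the factors $z_v=1+\delta_v$ as indeterminates, so that each node $v$ computes a polynomial $\hat v$ in the indicators and the $z$'s. Replace every node with $\hat v=0$ by the constant 0. Then delete the nodes with no path to the output. This does not change $\hat f$, and every remaining product has nonzero operands.

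Fix a network variable $X$. By *degree* we mean total degree in the indicators of $X$, with all constants having degree 0. Degrees add at products.

At a sum, the degree is the larger of the degrees of the operands. This is clear if the operands are the same node or are both loads. Otherwise, let $v$ be the latest operand that is an operation. Every monomial of $\hat v$ contains $z_v$, and no monomial of the other operand does, so nothing cancels.

It follows that a node has positive degree exactly when its scope contains $X$, and that no node has higher degree than the output. We have $|\hat f|\le(C+1)f$ for all positive indicators and all $z$ in an open box. Scaling the indicators of $X$ by a factor tending to infinity shows that $\hat f$ has degree at most 1. Hence no product has $X$ in the scope of both operands. $\square$

### Proof of Theorem 2

The defining formula computes any entry $M_j(a',a)$ in $O(q^3)=O(K^{12})$ steps with $O(1)$ registers. The formula is decomposable. Its scope consists of $Y_j$, $L_j$, the hidden bits of slice $j-1$, the front sensors of slice $j-1$ under $a'$, and the back sensors of slice $j$ under $a$.

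For each $a_0$, multiply the unit row vector at $a_0$ by $M_1,\dots,M_m$ in turn, computing only entry $a_0$ in the last multiplication. By Equation 1, the results add up to $f$. This uses $O(K)$ registers and $O(mK^3)$ matrix entries.

For the second program, split the states into $p=\lceil K/b\rceil$ groups of size at most $b$. Define a procedure $\mathrm{Push}(i,j,x,y)$, where each of the vectors $x$ and $y$ is indexed by at most $b$ states. It adds to $y$ the corresponding entries of $xM_{i+1}\cdots M_j$.

If $j=i+1$, it does so directly. Otherwise let $t=\lfloor(i+j)/2\rfloor$. For each group, the procedure clears a vector $z$ indexed by that group, calls $\mathrm{Push}(i,t,x,z)$, and then calls $\mathrm{Push}(t,j,z,y)$. This is correct by linearity.

For each $a_0$ we call $\mathrm{Push}(0,m,x,y)$ with both vectors indexed by $\{a_0\}$, starting from $x=1$ and $y=0$. The recursion has depth $\lceil\log m\rceil$ and stores one vector per level. Each of the $m$ intervals of length one is reached at most $p^{\lceil\log m\rceil}$ times, at a cost of $O(b^2K^{12})$ each time. The stated bounds follow.

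It remains to check decomposability. In both programs, a vector entry for state $a$ at position $0<j<m$ has its scope within that of a product $M_1(a_0,a_1)\cdots M_j(a_{j-1},a)$. This scope does not depend on $a_1,\dots,a_{j-1}$. Of the sensors in slices $j$ and $m$, it contains only the back sensors under $a$ and the front sensors under $a_0$, respectively. The entry is multiplied only by entries $M_{j+1}(a,a'')$, with $a''=a_0$ if $j+1=m$. The two scopes are therefore disjoint. $\square$

### Proof of Theorem 3

Fix $\mathbf s$ and set the indicators of the hidden bits to 1. The program becomes a decomposable program over the $n$ sensors, in which only the constants depend on $\mathbf s$.

Put $\tau=192\,qrk$. The hypothesis on $r$ says exactly that $n\ge3\cdot2^{r-1}\tau$, so Theorem 4 supplies one list of partitions that works for every $\mathbf s$. Subadditivity, Equation 3 and Theorem 5 give

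$$\mathbb E\,\rho_c(g(\mathbf s,\cdot))\le T'\binom{H+r}{r}(4S)^r\cdot2\,(16/K)^r. \tag{4}$$

We show that the left side is at least $1/2$. Each pair has one sensor of each color, so rows and columns can both be indexed by assignments of a bit to each pair. Let $R=2^{n/2}$ be the order of the matrix.

In case (a), the matrix is $Pr(\mathbf s)$ times a Kronecker power of

$$\frac12\begin{pmatrix}1-\eta&\eta\\ \eta&1-\eta\end{pmatrix}^{2},$$

which is invertible because $\eta<1/2$. In case (b), the matrix is diagonal with nonzero diagonal entries. In both cases $\rho_c=1$.

In case (c), let $G$ be the matrix multiplied by $R/Pr(\mathbf s)$. Write $\|\cdot\|_1$ for the sum of the absolute values of the entries. The hypothesis says that $\mathbb E\|I-G\|_1\le R/2$. The matrix $I-G$ is the identity on the kernel of $G$, so it has at least $R-\operatorname{rank}G$ singular values that are at least 1. The sum of the singular values of a matrix is at most its norm $\|\cdot\|_1$. Hence $\mathbb E\operatorname{rank}G\ge R/2$.

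If $T'>K^r$, then Equation 2 is immediate. Otherwise $H\le rk$, and

$$\binom{H+r}{r}\le(e(k+1))^r\le(4k)^r.$$

Equation 4 then yields $T'\ge\frac14\,(K/(256kS))^r$. Substituting $T'=5nT$ gives Equation 2. $\square$

### Proof of Theorem 4

*Smoothing.* We first arrange that the operands of every sum have equal scopes and that the output has full scope. For each missing variable, we multiply by the constant function 1 of that variable. Three spare registers suffice, one for each operand and one for the load. This adds at most $2n$ steps per sum and $2n$ steps at the end. The new program is decomposable, with at most $T'$ steps and $S+3\le4S$ registers.

Identify each node of this program with its step number, and write $\sigma(v)$ for its scope. A *wire* $(v,v')$ joins an operand $v$ to a node $v'$ that uses it. A node that uses the same operand twice has two wires.

*Parse trees.* A *parse tree* starts at the output and follows one wire at each sum and both wires at each product. It stops at loads and at nodes of empty scope. Its value is the product of the values of its leaves. By distributivity, the output is the sum of the values of all parse trees.

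The variables at the leaves below a tree node $v$ are exactly those of $\sigma(v)$, each occurring once. So a node of nonempty scope occurs at most once in a tree. For two such nodes $v,v'$ in a tree,

$$v\text{ lies in the subtree of }v'\iff v\le v'\text{ and }\sigma(v)\cap\sigma(v')\ne\emptyset. \tag{5}$$

The right side does not depend on the tree.

*Moments.* Moment $t$ is the time between steps $t$ and $t+1$. A wire $(v,v')$ *occupies* the moments $v,\dots,v'-1$. At each of them, $v$ is held in a register.

The *height* $\nu(t)$ is the exponent of the largest power of 2 dividing $t$, so $0\le\nu(t)<H$. Every nonempty interval of moments has a unique element $t$ of greatest height, its *peak*. The interval lies strictly between $t-2^{\nu(t)}$ and $t+2^{\nu(t)}$. Hence the peak is determined by its height and any one element of the interval.

*Central wires.* For a set $W$ of variables, call a wire $(v,v')$ *$W$–central* if both $W\cap\sigma(v)$ and $W\setminus\sigma(v)$ have at least $\tau$ elements. Fix a parse tree, and suppose that $|W|\ge3\tau$.

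The tree contains a $W$–central wire. To find one, walk down from the root, always moving to a child whose scope has the most elements of $W$. The first node with at most $2|W|/3$ elements of $W$ has more than $|W|/3$ of them.

The $W$–central wires of the tree form a connected subtree. Indeed, if a wire lies on the path between two central wires, then each of its sides contains a side of one of them.

Two wires that meet at a node $v$ each occupy moment $v-1$ or moment $v$. So the moments occupied by the $W$–central wires of the tree form a nonempty interval $I(W)$. If $W'\subseteq W$, then every $W'$–central wire is $W$–central, and so $I(W')\subseteq I(W)$.

*The trace of a tree.* Let $W_0$ be the set of all variables. For $i=1,\dots,r$, make the following choices:

- $t_i$ is the peak of $I(W_{i-1})$;
- $v_i$ is the least node whose wire to its parent in the tree is $W_{i-1}$–central and occupies $t_i$;
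- $W_i$ is the larger of $W_{i-1}\cap\sigma(v_i)$ and $W_{i-1}\setminus\sigma(v_i)$, taking the first in a tie, and $B_i$ is the other.

This is possible because $|W_{i-1}|\ge n/2^{i-1}\ge3\tau$. The sets $B_1,\dots,B_r,W_r$ partition the variables into blocks of size at least $\tau$. They are determined by the sequence $(t_i,v_i)_{i\le r}$, which we call the *trace* of the tree.

The intervals $I(W_{i-1})$ are nested. So the heights $\nu(t_i)$ are nonincreasing, and all the intervals contain $t_r$. Hence $t_r$ and the heights determine every $t_i$. There are at most $T'$ choices for $t_r$ and at most $\binom{H+r}{r}$ for the heights. Given $t_i$, there are at most $4S$ choices for $v_i$. The number of traces is therefore within the stated bound.

*Factoring.* Fix a trace that occurs. Call a wire $(v,v')$ *forbidden* if, for some $i$, it is $W_{i-1}$–central and one of the following holds:

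1. it occupies a moment other than $t_i$ of height at least $\nu(t_i)$;
2. it occupies $t_i$, and $v<v_i$;
3. it does not occupy $t_i$, and $v=v_i$.

A tree with this trace contains $v_1,\dots,v_r$ and has no forbidden wire. The converse follows by induction on $i$. Suppose that a tree with these two properties has produced the set $W_{i-1}$. The wire above $v_i$ is $W_{i-1}$–central, since centrality depends only on $\sigma(v_i)$. By item 3 it occupies $t_i$. By item 1, $t_i$ is the peak. By item 2, $v_i$ is the node chosen.

Now take two trees with this trace, and replace the subtree at $v_i$ in the first by the subtree at $v_i$ in the second. The result is a parse tree with no forbidden wire. By Equation 5, it contains every $v_j$. It therefore has the same trace.

Thus the trees with this trace are all the combinations of a set of subtrees at $v_i$ with a set of remainders. The sum $F$ of their values is then a function of $\sigma(v_i)$ times a function of the other variables. This holds for every $i$.

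If $F=0$, there is nothing more to prove. Otherwise choose $\mathbf y$ with $F(\mathbf y)\ne0$. For each $U=\sigma(v_i)$ we have

$$F(\mathbf x)=F(\mathbf x_U,\mathbf y_{\bar U})\,F(\mathbf y_U,\mathbf x_{\bar U})/F(\mathbf y).$$

Applying these $r$ identities in succession shows that $F$ factors over the common refinement of the partitions $\{\sigma(v_i),\overline{\sigma(v_i)}\}$. Each of $B_1,\dots,B_r,W_r$ is a union of parts of this refinement, so $F$ factors over these blocks. Summing over all traces gives the output. The traces and partitions were defined from the wires and scopes alone. $\square$

### Proof of Theorem 5

Say that a block *cuts* a pair if it contains exactly one member of the pair. The following lemma is also used for Theorem 6.

**Lemma 1.** *Let the members of some pairs be distributed among blocks, and give each pair opposite colors by an independent fair coin. If at least $\ell$ blocks each cut at least $D\ge18$ pairs, then*

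$$\mathbb E\;2^{-\frac12\sum_B|c(B)|}\le(18/D)^{\ell/4}.$$

*Proof.* Divide the blocks into two classes so as to maximize the number of pairs with a member in each class. At least half of the pairs cut by any block then go to the other class, since otherwise moving that block would increase the number.

One class contains at least $\ell/2$ of the given blocks. Each of these has at least $D/2$ pairs going to the other class. Condition on the colors of all remaining pairs. The sums $c(B)$ for these blocks become independent, and each is a constant plus a sum of at least $D/2$ independent signs.

Such a sum has fixed parity and takes each value with probability at most $\sqrt{2/D}$. The sum of $2^{-|t|/2}$ over the integers $t$ of either parity is at most 3. Each of these blocks therefore contributes a factor of at most $\sqrt{18/D}$, and every other block contributes at most 1. $\square$

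Call a block *heavy* under $\mathbf s$ if it cuts at least $q/36$ pairs, and let $\ell(\mathbf s)$ be the number of heavy blocks. Since $(18\cdot36/q)^{1/4}\le6/K$, Lemma 1 reduces the theorem to

$$\mathbb E\,(6/K)^{\ell(\mathbf s)}\le2\,(16/K)^r. \tag{6}$$

Say that a block *dominates* a slice if it contains more than $4q/3$ of its $2q$ sensors. At most one block dominates any slice.

*Good states.* Suppose that $B$ does not dominate slice $j$. Call a value $a$ of $Y_j$ *good* for $B$ if, under $a$, at least $q/6$ front sensors and at least $q/6$ back sensors of the slice lie outside $B$. We claim that at most 9 values are not good.

Let $\beta(u,i)$ be 1 if $X_{j,u,i}\notin B$ and 0 otherwise. Put $\gamma(u)=\beta(u,0)-\beta(u,1)$ and $\chi_a(u)=(-1)^{h_a(u)}$. The two counts equal

$$\tfrac12\sum_{u,i}\beta(u,i)\ \pm\ \tfrac12\langle\chi_a,\gamma\rangle,$$

and the first term is at least $q/3$. So a value that is not good has $|\langle\chi_a,\gamma\rangle|>q/3$. The vectors $\chi_a$ are orthogonal with squared norm $q$, which gives $\sum_a\langle\chi_a,\gamma\rangle^2\le q\|\gamma\|^2\le q^2$. The claim follows.

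*Blocks that dominate some slices but not all.* For such a block $B$, choose $j$ so that $B$ dominates slice $j-1$ but not slice $j$. Different blocks receive different indices $j$.

Let $U$ be the set of $u$ for which both $X_{j-1,u,0}$ and $X_{j-1,u,1}$ lie in $B$. Then $|U|>q/3$. Let $V$ be the set of $u$ whose back sensor in slice $j$ lies outside $B$. Every $u\in V$ with $L_j(u)\in U$ gives a pair cut by $B$. Let $Q_B$ count these $u$. It depends only on $Y_j$ and $L_j$, so the variables $Q_B$ of different blocks are independent.

Given a good value of $Y_j$, the mean of $Q_B$ is at least $q/18$. A uniform affine bijection sends two distinct points to a uniform pair of distinct points. The events $L_j(u)\in U$ therefore have nonpositive covariances, and the variance of $Q_B$ is at most its mean. By Chebyshev's inequality, $Q_B<q/36$ has conditional probability at most $72/q\le1/K$. Overall, $Q_B<q/36$ has probability at most $10/K$.

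*Blocks that dominate no slice.* Take a sensor of such a block $B$, in slice $j$. The state $Y_j$ determines whether its partner lies in slice $j-1$ or slice $j+1$. Given all the states, the partner is uniform among the front sensors of slice $j-1$ or the back sensors of slice $j+1$, respectively.

The state of that slice is independent of $Y_j$ and is good with probability at least $1-9/K\ge1/2$. So the partner lies outside $B$ with probability at least $1/12$. The expected number of pairs cut by $B$ is thus at least $|B|/12$.

The number of cut pairs between slices $j-1$ and $j$ lies in $[0,q]$ and depends only on $Y_{j-1}$, $Y_j$ and $L_j$. Since $m$ is even, these numbers are independent as $j$ ranges over one parity. For one of the two parities, their sum has mean $\xi\ge|B|/24\ge8qrk$. By the Chernoff bound, the sum is below $\xi/2$ with probability at most

$$e^{-\xi/(8q)}\le e^{-rk}\le K^{-r}.$$

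As $\xi/2\ge q/36$, the block is heavy except with probability at most $K^{-r}$.

*Combining the cases.* Let $r_1$ and $r_2$ be the numbers of blocks of the two kinds. At most one block dominates every slice, so $r_1+r_2\ge r$. We separate off the event that some block of the second kind is not heavy, and use the independence of the $Q_B$:

$$\mathbb E\,(6/K)^{\ell(\mathbf s)}\le(r+1)K^{-r}+\left(\frac6K\right)^{r_2}\left(\frac6K+\frac{10}K\right)^{r_1}\le2\left(\frac{16}K\right)^r.$$

This is Equation 6. $\square$

### Proof of Theorem 6

Let $N$ be large, and regard the $N^2$ entries as Boolean variables. Apply Theorem 4 with $r=\lfloor(\log N)/20\rfloor$ and $\tau=N^2/2^{r+1}$. Here $T'=5N^2T$. Since $\binom{H+r}{r}\le2^{H+r}$, we obtain at most $2T'^2(8S)^r$ terms. Every block, and the complement of every block, contains at least a fraction $\beta=N^{-1/20}/2$ of the entries.

Draw $p=\lfloor\sqrt N/4\rfloor$ pairs of entries, all $2p$ entries being independent and uniform. Give each pair opposite colors by a fair coin. With probability at least $3/4$, the entries lie in distinct rows and distinct columns. In that event, fix the other entries as follows:

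- for each pair $(i,j),(i',j')$, set entries $(i,j')$ and $(i',j)$ to 1;
- place a permutation matrix on the unused rows and columns;
- set every remaining entry to 0.

If $y_t,z_t$ are the entries of pair $t$, the determinant becomes $\pm\prod_t(y_tz_t-1)$ and the permanent becomes $\prod_t(y_tz_t+1)$. Each factor has an invertible $2\times2$ table over every field. Hence $\rho_c=1$ as a function of the $2p$ free entries. Each term of the sum still factors over its partition, so Equation 3 applies, with $c(B)$ summed over the sampled entries in $B$.

We bound the expectation of the right side of Equation 3 without conditioning on distinctness, counting repeated samples separately. A given block cuts each pair independently with probability at least $\beta$. By the Chernoff bound, all $r+1$ blocks of a partition cut at least $p\beta/2=\Omega(N^{9/20})$ pairs, except with probability $\exp(-\Omega(N^{9/20}))$. By Lemma 1, the expectation is at most $(CN^{-9/80})^r$ for an absolute constant $C$. Therefore

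$$\frac34\le2T'^2\left(8CS\,N^{-9/80}\right)^r\le2T'^2\left(8C\,N^{-1/80}\right)^r,$$

which gives $T=N^{\Omega(\log N)}$. $\square$
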